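# Planar k-means without the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete $k$-means in the plane can be solved exactly in time $n^{O(\sqrt k)}$ by cutting the Voronoi diagram of the optimum along a small separator. Ordinary $k$-means, with unrestricted centers, might be expected to behave the same way, since its optimum keeps a margin from every Voronoi boundary. This paper shows that it does not. Under the Exponential Time Hypothesis, planar $k$-means cannot be solved in time $f(k)L^{O(k^{0.62})}$ for any function $f$, where $L$ is the input length. The cause is the motion of the means. A cluster with many neighbors can carry many digits of information across the Voronoi diagram, and a recursive use of such clusters permutes $w$ wires with $O(w^{1.61})$ clusters instead of order $w^2$.

## 1 Introduction

The $k$-means problem asks for a partition of $n$ points of $\mathbb R^d$ into clusters $S_1,\dots,S_k$ minimizing

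$$\sum_{j=1}^k\sum_{x\in S_j}\|x-\mu(S_j)\|^2,$$

where $\mu(S)$ is the mean of $S$. In this paper $d=2$, coordinates are rational numbers written in binary, and $L$ is the length of the input.

An optimal clustering is the Voronoi partition of its means, so it can be found in time $n^{O(kd)}$ by enumeration (Inaba, Katoh, and Imai 1994). The problem is NP-hard in the plane, and Mahajan, Nimbhorkar, and Varadarajan (2009), who proved this, asked how its complexity depends on $k$.

There is a natural guess. A planar Voronoi diagram with $k$ cells has a balanced separator through $O(\sqrt k)$ of them. If centers must come from a given list, one can guess the centers on the separator and recurse (Marx and Pilipczuk 2015). This solves discrete planar $k$-means in time $n^{O(\sqrt k)}$, where $n$ also counts the list (Cohen-Addad et al. 2018). With the approximate centroid sets of Matoušek (2000), it gives a $(1+\epsilon)$-approximation to the ordinary problem in time $(n/\epsilon)^{O(\sqrt k)}$.

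The study of Hartigan's method makes the guess more tempting. By accounting for the motion of the means when a point is reassigned, Telgarsky and Vattani (2010, Corollary 2.5) showed that the points of two optimal clusters $S,T$ stay at least $\|\mu(S)-\mu(T)\|/(2|S|+2|T|)$ away from their common Voronoi boundary. They asked whether this yields new optimization algorithms. The margin suggests that rough centers, drawn from a short list, should be enough for an exact algorithm.

Exact $k$-means has recently seen much progress. Algorithms subexponential in $n$ are known in fixed dimension (Tan 2026; see also arXiv:2612.27002). The preprint arXiv:2612.26377 improves on enumeration in the plane and proves hardness in higher dimension. There are also strong conditional lower bounds when the dimension grows (Cohen-Addad et al. 2026; Karthik and Minzer 2026). To our knowledge, no lower bound in the plane has excluded the exponent $\sqrt k$.

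This paper refutes the guess. Under the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001), planar $k$-means has no algorithm with running time $f(k)L^{O(k^a)}$ for any $a<0.6228\ldots$. As a function of $k$, the ordinary planar problem is thus strictly harder than the discrete one, and strictly harder than approximation to any inverse polynomial accuracy.

Section 2 isolates the part of the cost that comes from the motion of the means. It models this part by a combinatorial problem, called a planar program, and states the lower bound as Theorem 2.1.

Section 3 contains the main idea. It builds small registers that store a long number and pass it through a single cluster. These give a planar program of size $O(\ell^{1.61})$ for any system of $\ell$ binary constraints.

Section 4 shows that every planar program is realized by a $k$-means instance with linearly many clusters. Section 5 lists open problems.

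## 2 Moving Means

Write $\phi(S,p)=\sum_{x\in S}\|x-p\|^2$ and $\phi(S)=\phi(S,\mu(S))$. Data sets may contain repeated points, each copy being listed in the input. Let $[N]=\{0,\dots,N-1\}$.

### 2.1 Site-relative Formulation

For any reference point $p$, the bias-variance decomposition can be written as

$$\phi(S)=\phi(S,p)-\frac{\|F\|^2}{|S|},\qquad F=\sum_{x\in S}(x-p). \tag{1}$$

Call $F$ the *force* on $S$. The first term is additive over points, and it is the only term present when the center is fixed at $p$. The second is the saving obtained by letting the center move. If several neighbors of $S$ each decide which points to leave to it, their contributions to $F$ are added and then squared.

### 2.2 Combinatorial Formulation

The following problem keeps only this feature of $k$-means.

**Definition 2.1.** A *planar program* with base $N\ge2$ consists of:

1. a simple planar bipartite graph $G$ without isolated vertices, whose two classes are called *digits* and *hubs*;
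2. a table $t_{cb}:[N]\to\mathbb Q^2$ for every edge between a hub $c$ and a digit $b$;
3. a table $h_b:[N]\to\mathbb Q$ for every digit $b$.

An *assignment* $u$ gives each digit a value $u_b\in[N]$. The goal is to maximize

$$V(u)=\sum_c\Big\|\sum_{b\sim c}t_{cb}(u_b)\Big\|^2+\sum_b h_b(u_b).$$

As an example, take digits $b,b'$ and integer-valued functions $\sigma,\sigma'$ on $[N]$. Join both digits to a new hub with tables $(\sigma,0)$ and $(\sigma',0)$, and add $-2\sigma^2$ to $h_b$ and $-2\sigma'^2$ to $h_{b'}$. The net contribution to $V$ is $-(\sigma(u_b)-\sigma'(u_{b'}))^2$. Call this a *tie*. It contributes $0$ if the two quantities agree and at most $-1$ otherwise.

### 2.3 The Lower Bound

Let $\gamma_0=1.6055\ldots$ be the unique number greater than $1$ satisfying

$$(2^{\gamma_0}-2)(3^{\gamma_0}-2)=4 .$$

**Theorem 2.1.** *Assume ETH, and let $a<1/\gamma_0=0.6228\ldots$. For no function $f$ is there an algorithm which, given rational points in the plane, an integer $k$ and a rational $\tau$, decides in time $f(k)L^{O(k^a)}$ whether the optimal $k$-means cost is at most $\tau$.*

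In particular, an optimal clustering cannot be found in time $n^{O(\sqrt k)}L^{O(1)}$.

Any proof must use coordinates of high precision. If the coordinates are integers in $[0,U]$, there are at most $n(nU+1)^2$ possible means, and the discrete algorithm takes time $(nU)^{O(\sqrt k)}$. The instances below have coordinates of $C(k)\log n$ bits, for a function $C$.

Two published results are used. A *constraint system* has variables with domain $[D]$ and $\ell$ constraints, each listing the allowed pairs of values for two variables.

- **Marx (2010).** Under ETH, satisfiability of constraint systems cannot be decided in time $f(\ell)D^{o(\ell/\log\ell)}$ for any function $f$. (This is stated there for Partitioned Subgraph Isomorphism with $\ell$ pattern edges, which is a constraint system.)
- **Koebe (1936).** Every finite simple planar graph is the tangency graph of a family of discs with disjoint interiors.

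Theorem 2.1 follows from Theorems 3.3 and 4.1, and its proof closes section 4.

## 3 Register Analysis

Reversing the order of $w$ parallel wires by individual crossings takes $\binom w2$ of them. This quadratic cost is the usual source of the exponent $\sqrt k$ in planar lower bounds.

A hub offers a shortcut. Read the $w$ wires as the base-$N$ digits of a number $X$, and the wires on the far side of the hub as a number $X'$. The hub can contribute $(X+X')^2$ whatever the order of the digits around it. To enforce $X=X'$, it remains to contribute $-2X^2$ and $-2X'^2$. Packing digits into a long number and testing equality by squaring are familiar devices; see, for instance, Abboud, Lewi, and Williams (2014). The difficulty here is that $-X^2$ couples all pairs of digits, and it has the wrong sign for a hub. This section shows how to produce it with subquadratically many digits.

**Definition 3.1.** A *register* of width $w$ is a bipartite graph of digits and hubs, drawn without crossings in a disc, with the following additional structure.

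1. Every digit has a *position* in $[w]$.
2. Some disjoint arcs of the boundary are designated as *sides*. Each side is reached by $w$ *leads*. These are curves, crossing nothing, that start at $w$ digits, one of each position.
3. Every digit has at most three edges and leads in total.

An assignment is *consistent* if all digits of each position $j$ have the same value $x_j$. The register then *stores* $X=\sum_jN^jx_j$.

To *attach* a side to an outside hub *with vector* $p$, extend its leads to edges ending at that hub, and give the edge of position $j$ the table $x\mapsto N^jx\,p$. If the register stores $X$, this adds $Xp$ to the sum at the hub. Under any assignment, it adds a vector of length at most $N^w\|p\|$.

Once tables are given for the edges and digits inside a register, its value $V$ is defined as in Definition 2.1. Outside hubs are not counted in this value.

**Theorem 3.1.** *Fix $\gamma>\gamma_0$. For each $w\ge1$ there are registers $R_2(w)$ and $R_3(w)$ of width $w$, with two and three sides respectively, having $O(w^\gamma)$ digits and the following property. Given a base $N$, a rational coefficient $\lambda$ and a rational penalty $P>0$, one can compute tables for which*

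$$V=\lambda X^2\ \text{ if the register stores }X,\qquad V\le-P\ \text{ if it is inconsistent.}$$

*The bit length of each entry is at most $w^{O(1)}$ times that of $(N,\lambda,P)$, up to a constant factor, and the computation is polynomial in $w$, $N$ and that length.*

Each register consists of four narrower ones around a single hub, as in figure 1. The two coordinates of the hub allow two interactions to cross there.

```
   ====== side 1 ======         side 1     side 2     side 3
    |       |       |           =======    =======    =======
    |       B       |           |     \    /     \    /     |
    |       |       |           |      \  /       \  /      |
    A ----- o ----- C           A       B          A'       B'
    |       |       |            \       \        /        /
    |       B'      |             \       \      /        /
    |       |       |              `-------`- o '--------'
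   ====== side 2 ======
```

Figure 1: The registers $R_2(w)$ (left) and $R_3(w)$ (right). Letters are narrower registers, "o" is a hub, and each line is the bundle of leads from one side.

*Proof.* For $w=1$, take one digit with two or three leads and the table $h(x)=\lambda x^2$. For larger $w$, proceed by induction. The same letter will denote a subregister and the number it stores. Fix the integer

$$M=\lceil P+|\lambda|N^{2w}\rceil .$$

*Three sides, $w\ge2$.* Split the positions into two intervals, of lengths $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$. Accordingly $X=\alpha A+\beta B$, where $\alpha,\beta$ are powers of $N$. Use subregisters $A,A'$ for the first interval and $B,B'$ for the second. Here $A$ and $B'$ have two sides, while $B$ and $A'$ have three.

Place them in the order $A,B,A',B'$ around a new hub, and attach one side of each to it. The six remaining sides belong, in order, to $A,B,B,A',A',B'$. Grouped in consecutive pairs, they form the three sides of $R_3(w)$.

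Attach $A,A'$ with vector $p$ and $B,B'$ with vector $q$, where

$$p=(M,0),\qquad q=\Big(\frac{\lambda\alpha\beta}{4M},\,M\Big).$$

Give $A,A',B,B'$ the respective coefficients

$$\lambda\alpha^2-2\|p\|^2,\qquad-2\|p\|^2,\qquad\lambda\beta^2-2\|q\|^2,\qquad-2\|q\|^2 .$$

Suppose all four subregisters are consistent. The hub contributes $\|(A+A')p+(B+B')q\|^2$, and so

$$V=-\|p\|^2(A-A')^2-\|q\|^2(B-B')^2+\lambda\Big[\alpha^2A^2+\tfrac{\alpha\beta}2(A+A')(B+B')+\beta^2B^2\Big].$$

The whole register is consistent exactly when $A=A'$ and $B=B'$, and then $V=\lambda X^2$. The bracket always lies in $[0,N^{2w}]$, so otherwise $V\le-M^2+|\lambda|N^{2w}\le-P$.

*Two sides.* Obtain $R_2(2)$ by erasing the leads of one side of $R_3(2)$. For $w\ge3$, split the positions into three intervals, each of length $\lfloor w/3\rfloor$ or $\lceil w/3\rceil$, so that $X=\alpha A+\beta B+\delta C$ with $\alpha,\beta,\delta$ powers of $N$.

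Place three-sided subregisters $A$ and $C$ to the left and right of a new hub. Place two-sided subregisters $B$ and $B'$, both for the middle interval, above and below it. Attach one side of each to the hub. The remaining sides form the upper side $(A,B,C)$ and the lower side $(A,B',C)$ of $R_2(w)$.

Attach $B,B'$ with vector $q=(M,0)$, and attach $A$ and $C$ with

$$p=\Big(\frac{\lambda\alpha\beta}{2M},\,1\Big),\qquad p'=\Big(\frac{\lambda\beta\delta}{2M},\ \lambda\alpha\delta-\frac{\lambda^2\alpha\beta^2\delta}{4M^2}\Big).$$

Then $2\langle p,q\rangle=\lambda\alpha\beta$, $2\langle p',q\rangle=\lambda\beta\delta$ and $\langle p,p'\rangle=\lambda\alpha\delta$. Give $A,B,B',C$ the respective coefficients

$$\lambda\alpha^2-\|p\|^2,\qquad\lambda\beta^2-2M^2,\qquad-2M^2,\qquad\lambda\delta^2-\|p'\|^2 .$$

If all four subregisters are consistent, then

$$V=-M^2(B-B')^2+\lambda\Big[(\alpha A+\delta C)^2+\beta(\alpha A+\delta C)(B+B')+\beta^2B^2\Big].$$

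As before, this equals $\lambda X^2$ when $B=B'$, and is at most $-P$ otherwise.

*Inconsistent subregisters.* In either construction, let $Q\ge1$ be an integer bounding the lengths of the attaching vectors and the absolute values of the four coefficients. Under any assignment, the hub contributes at most $16Q^2N^{2w}$ and each subregister at most $QN^{2w}$. Give every subregister the penalty $P+20Q^2N^{2w}$. Then $V\le-P$ as soon as one of them is inconsistent.

*Size.* Each level of the recursion applies a constant number of arithmetic operations to $\lambda$, $P$ and powers of $N$ up to $N^{2w}$. There are $O(\log w)$ levels, which gives the claims on bit length and time.

Let $\rho_2(w)$ and $\rho_3(w)$ count the digits. Since $\gamma>\gamma_0$, there is a $\theta$ with $2/(3^\gamma-2)<\theta<(2^\gamma-2)/2$. Equivalently,

$$(2+2\theta)2^{-\gamma}<1,\qquad(2+2\theta)3^{-\gamma}<\theta .$$

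Hence, for all $w$ beyond some $w_0\ge3$,

$$(2+2\theta)\lceil w/2\rceil^\gamma\le w^\gamma,\qquad(2+2\theta)\lceil w/3\rceil^\gamma\le\theta w^\gamma .$$

Choose $K$ so that $\rho_3(w)\le Kw^\gamma$ and $\rho_2(w)\le\theta Kw^\gamma$ for $w\le w_0$. Both constructions use two subregisters of each kind, so these bounds extend to all $w$ by induction. □

**Corollary 3.2.** *For each $w$ there is a piece of planar program, called a* twist*, with $O(w^\gamma)$ edges, $w$ leads on top and $w$ leads at the bottom, such that:*

1. *every assignment has value $0$ or at most $-1$;*
2. *given values on the leads extend to an assignment of value $0$ exactly when the bottom sequence is the reverse of the top sequence.*

*Proof.* Draw $R_2(w)$ with one side up and one side down. Below it draw a copy rotated by $180$ degrees, and attach the two facing sides to a new hub with vector $(1,0)$. Use $\lambda=-2$ and $P=4N^{2w}+1$ in both registers.

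If either register is inconsistent, the value is at most $-1$. Otherwise it is $(X+X')^2-2X^2-2X'^2=-(X-X')^2$. Because of the rotation, the positions occur in opposite left-to-right orders on the two outer sides. □

**Theorem 3.3.** *Fix $\gamma>\gamma_0$. From a constraint system with $\ell$ constraints and domain size $D\ge2$, one can compute in time polynomial in $\ell$ and $D$ a planar program with base $N=D^2$ and $O(\ell^\gamma)$ edges. Its maximum is $0$ if the system is satisfiable, and at most $-1$ otherwise.*

The proof uses divide-and-conquer sorting by reversals whose cost depends on their length, as studied by Bender et al. (2008).

*Proof.* Charge $w^\gamma$ for reversing a block of $w$ consecutive items. Then any permutation of $w$ items can be carried out at total cost $O(w^\gamma)$, as follows.

A sequence of zeros and ones can be sorted by recursively sorting its two halves, and then reversing the block $1\cdots10\cdots0$ in the middle. This costs $O(w^\gamma)$, since $\gamma>1$. For a general permutation, use this procedure to bring each item into the correct half, and recurse on both halves. The total is again $O(w^\gamma)$.

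Now discard unused variables. Put one digit for each variable in a top row, and one digit for each constraint in a bottom row. A value of a constraint digit encodes a pair in $[D]^2$. Its table $h$ is initially $0$ on allowed pairs and $-1$ on the others.

There are $2\ell$ wires to be drawn, one for each occurrence of a variable in a constraint. Their orders along the two rows differ by a permutation. Carry out this permutation by block reversals, and draw a twist for each reversal. The drawing has no crossings.

Each remaining stretch of wire joins two digits. Put a tie on it that equates their values, using the appropriate component of the pair when the lower end is a constraint digit. The number of edges is $O(\ell^\gamma)$.

Every twist, tie and initial constraint table contributes $0$ or at most $-1$. All contributions can be $0$ at once exactly when some choice of variable values, carried unchanged along the wires, satisfies every constraint. □

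## 4 Geometric Realization

This section shows that planar $k$-means can express every planar program.

**Theorem 4.1.** *Given a planar program whose graph $G$ has $m$ edges, one can compute a planar $k$-means instance with $k\le26m$, together with rationals $\tau_0$ and $\eta>0$, such that the optimal cost satisfies*

$$\Big|\mathrm{OPT}-\big(\tau_0-\eta\max_uV(u)\big)\Big|\le\eta/4 .$$

*The time is at most a computable function of $G$ times a fixed polynomial in the length of the program.*

Centers will be pinned by many coincident points, with a few light points contested between them. This device is common in constructions for $k$-means (e.g., Vattani 2009).

The new obstacle is precision. Reassigning one point moves a mean by an inverse polynomial amount, whereas the tables call for far finer control. A digit will therefore exchange points with a hub at four places at once. The four exchanges cancel, both in number and in force, except for a tiny prescribed remainder.

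### 4.1 The Layout

Form a graph $H$ from $G$ as follows. Replace each edge $bc$ by four internally disjoint paths of length four. Then give each inner vertex of these paths a pendant neighbor, its *twin*. The graph $H$ has at most $2m+24m=26m$ vertices.

Vertices of $H$ other than hubs are called *relays*. Every edge has at least one relay end. The *network* of a digit $b$ consists of the paths starting at $b$, together with their pendant edges.

**Lemma 4.2.** *There are distinct sites $p_v\in\mathbb Q^2$ for the vertices of $H$, points $z_e\in\mathbb Q^2$ for its edges, and nonzero integers $\kappa_{v,e}=-\kappa_{v',e}$ for each edge $e=vv'$, with the following properties. Write $y_{v,e}=\kappa_{v,e}(z_e-p_v)$.*

1. *The point $z_e$ is equidistant from the sites at the ends of $e$, and strictly farther from all other sites.*
2. *For each relay $v$, the quadratic form*
$$\Lambda_v(s)=\sum_{\{e,e'\}\text{ at }v}\langle y_{v,e},y_{v,e'}\rangle(s_e-s_{e'})^2$$
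*is positive unless $s_e$ is the same for all edges at $v$.*
3. *For each edge $bc$ of $G$, the last edges $e_1,\dots,e_4$ of its four paths satisfy $\sum_j\kappa_{c,e_j}=0$ and $\sum_jy_{c,e_j}=0$. Moreover, $e_1$ and $e_2$ are not parallel.*

*Proof.* Replace each edge of $G$ by four paths of length two, and take a Koebe packing of the resulting graph. Put sites at the centers and at the tangency points. This draws $H$ without its twins, every edge being a radius of a packing disc.

Let $z_e$ be the midpoint of $e$. The closed disc with diameter $e$ lies in the packing disc, and meets its boundary only at the end of $e$. It therefore contains no other site, which is property 1. This property of the midpoints survives small movements of the sites. So the sites may be taken rational, with no three collinear and no three forming a right angle.

The four points $z_{e_1},\dots,z_{e_4}$ have an integer affine dependence. No three of them are collinear, so all four coefficients are nonzero. Taking these coefficients as the $\kappa_{c,e_j}$ gives property 3. On the two middle edges of each path, take $\kappa=\pm1$ arbitrarily.

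Property 2 rests on one observation. Suppose that an edge $e_0$ at $v$ has $\langle y_{v,e_0},y_{v,e}\rangle>0$ for every other edge $e$ at $v$. The terms of $\Lambda_v$ involving $e_0$ are then positive definite in the differences $s_e-s_{e_0}$, and the other terms are a quadratic form in the same differences. Multiplying $\kappa_{v,e_0}$ by a large positive integer scales only the former terms, and so gives property 2.

At a digit $b$, choose any edge $e_0$. No other edge at $b$ is perpendicular to it, so signs $\kappa_{b,e}=\pm1$ can be chosen to make the observation apply.

Next let $v$ be an inner vertex of a path, with path edges $e,e'$. The vectors $y_{v,e}$ and $y_{v,e'}$ are already fixed and are linearly independent. Hence there are rational vectors $q,r$ with $\langle q,r\rangle\ne0$ and

$$\langle q,y_{v,e}\rangle>0,\quad\langle q,y_{v,e'}\rangle>0,\quad\langle r,z_e-p_v\rangle<0,\quad\langle r,z_{e'}-p_v\rangle<0 .$$

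For a small rational $\delta>0$, put the twin of $v$ at $p_v+\delta r$. For the pendant edge $e_0$, set

$$z_{e_0}=p_v+\frac{\delta\|r\|^2}{2\langle q,r\rangle}\,q .$$

This point is equidistant from $v$ and its twin. By the choice of $r$, the twin is farther than $v$ from both $z_e$ and $z_{e'}$. All other inequalities in property 1 hold once $\delta$ is small enough.

Finally, choose $\kappa_{v,e_0}$ so that $y_{v,e_0}$ is a large positive multiple of $q$. The observation gives property 2 at $v$. A twin has only one edge, so there the property is vacuous. □

The three properties can be checked exactly. Such data can therefore be found by exhaustive search, in time depending only on $G$.

### 4.2 The Points

*Proof of Theorem 4.1.* Fix the data of Lemma 4.2, and let $k$ be the number of sites. Constants in $O(\cdot)$ depend only on $G$ and these data. Put $W=KN^4$, where the integer $K$ is sufficiently large in terms of those constants.

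Orient each edge $e$ toward the end at which $\kappa_{v,e}$ is positive, and call that value $\kappa_e$. Let $d_e=p_{\mathrm{tail}(e)}-p_{\mathrm{head}(e)}$. The data set has two kinds of points.

- *Groups.* For each edge $e$ and each $i=1,\dots,N-1$, there is a group of $\kappa_e$ copies of the point $z_e+\xi_{e,i}$.
- *Anchors.* Each relay $v$ has $W$ copies of $p_v$. Each hub $c$ has $W^2-(N-1)\sum_{e:\,\mathrm{tail}(e)=c}\kappa_e$ copies of $p_c$.

Thus $n=O(N^8)$. The displacements $\xi_{e,i}$ are chosen below, and one anchor in each network will also be displaced. All displacements will have length $O(N/W)$.

A *state* is a clustering $\{S_v\}$ in which $S_v$ contains the anchors of $v$, and each group lies in the cluster of one end of its edge. Let $I_e$ be the set of indices of the groups given to the head of $e$, and let $s_e=|I_e|$. An assignment $u$ of the program defines a *regular* state, in which $I_e=\{1,\dots,u_b\}$ for every edge $e$ of the network of $b$.

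*Some optimal clustering is a state.* Every state costs $O(N)$. By property 1, there is a constant $r_0>0$, less than half of every distance between sites, with the following property for large $K$. If one center lies within $r_0$ of each site, then each anchor is nearest to the center of its own site, and each group is nearest to the center of an end of its edge.

An optimal set of $k$ centers does have a center within $r_0$ of every site, since otherwise it costs at least $(W-1)r_0^2$. Sending each anchor and each group to a nearest center gives an optimal clustering that is a state.

*The cost of a state.* Apply (1) to each $S_v$ with reference point $p_v$, and let $F_v$ be the force. Since $z_e$ is equidistant from the ends of $e$, moving group $i$ from tail to head changes $\sum_v\phi(S_v,p_v)$ by

$$\theta_{e,i}=2\kappa_e\langle\xi_{e,i},d_e\rangle .$$

The cost of a state is therefore $\phi_0+\Psi$. Here $\phi_0$ is the value of $\sum_v\phi(S_v,p_v)$ when all $I_e$ are empty, and

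$$\Psi=\sum_e\sum_{i\in I_e}\theta_{e,i}-\sum_v\frac{\|F_v\|^2}{|S_v|}. \tag{2}$$

The term of a hub in (2) is $O(N^2/W^2)$. For a relay $v$, we have $|S_v|=W+O(N)$ and

$$F_v=a_v+\sum_{e\text{ at }v}s_ey_{v,e}+O(N^2/W),\qquad a_v=(N-1)\sum_{e:\,\mathrm{tail}(e)=v}\kappa_e(z_e-p_v).$$

Its term in (2) is thus $\|a_v+\sum_es_ey_{v,e}\|^2/W+O(N^3/W^2)$.

Put $Y_v=\sum_{e\text{ at }v}y_{v,e}$. Expanding both sides shows that

$$\Big\|\sum_{e\text{ at }v}s_ey_{v,e}\Big\|^2=\sum_{e\text{ at }v}s_e^2\langle y_{v,e},Y_v\rangle-\Lambda_v(s).$$

Taking $s$ to be the indicator of one edge gives $\langle y_{v,e},Y_v\rangle\ge\|y_{v,e}\|^2>0$. Hence

$$g_e(x)=\sum_{\text{relay ends }v\text{ of }e}\Big(x^2\langle y_{v,e},Y_v\rangle+2x\langle y_{v,e},a_v\rangle\Big)$$

is a quadratic whose leading coefficient is a positive constant. With $\Psi_*=-W^{-1}\sum_{\text{relays}}\|a_v\|^2$, equation (2) becomes

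$$\Psi=\Psi_*+\sum_e\Big(\sum_{i\in I_e}\theta_{e,i}-\frac{g_e(s_e)}W\Big)+\frac1W\sum_{\text{relays}}\Lambda_v(s)+O\Big(\frac{N^3}{W^2}\Big). \tag{3}$$

The displacements are now chosen in three steps.

*Step 1: favoring regular states.* Choose the component of $\xi_{e,i}$ along $d_e$ so that

$$\theta_{e,i}=\frac{g_e(i)-g_e(i-1)}W .$$

This component is $O(N/W)$.

The increments of $g_e$ form an increasing arithmetic progression. So the parenthesis in (3) vanishes when $I_e=\{1,\dots,s_e\}$, and is otherwise at least a positive constant divided by $W$. By property 2, $\Lambda_v(s)$ vanishes if the integers $s_e$ at $v$ agree, and is otherwise at least a positive constant. The edges of a network are connected through its relays. Consequently

$$\Psi=\Psi_*+\Gamma/W+O(N^3/W^2), \tag{4}$$

where $\Gamma=0$ in regular states, and $\Gamma$ is at least a positive constant in all other states.

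*Step 2: setting the forces on hubs.* Compute an integer $T\ge1$ bounding all $\|t_{cb}(x)\|$ and all $|V(u)|$, and put

$$\epsilon=\frac1{WT},\qquad\eta=\frac{\epsilon^2}{W^2}.$$

Consider an edge $bc$ of $G$, with last edges $e_1,\dots,e_4$. The normals of $e_1$ and $e_2$ span the plane. For each $i$, we can therefore choose the components of $\xi_{e_1,i}$ and $\xi_{e_2,i}$ perpendicular to their edges so that

$$\sum_{j=1}^4\kappa_{c,e_j}\xi_{e_j,i}=\epsilon\big(t_{cb}(i)-t_{cb}(i-1)\big).$$

All other perpendicular components are zero. The new components are $O(N/W)$ and change no $\theta_{e,i}$, so (4) still holds.

By property 3, in the regular state of $u$ each hub satisfies exactly

$$|S_c|=W^2,\qquad F_c=a_c+\epsilon\sum_{b\sim c}t_{cb}(u_b),$$

for a vector $a_c$ independent of $u$. Insert this in (2) and expand the square. The part of degree two in the tables is $-\eta\|\sum_{b\sim c}t_{cb}(u_b)\|^2$. Every other term of (2) depends on at most one digit. Writing $\Psi(u)$ for the value in the regular state of $u$, we obtain

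$$\Psi(u)=\Psi_1+\sum_bU_b(u_b)-\eta V(u), \tag{5}$$

with an explicit constant $\Psi_1$ and explicit tables $U_b$, normalized by $U_b(0)=0$.

Compare two assignments that differ in a single digit, using (4), (5) and $\eta|V|\le W^{-2}$. This shows that $U_b(x)=O(N^3/W^2)$ for all $b$ and $x$.

*Step 3: cancelling the tables $U_b$.* In the network of each digit $b$, choose one pendant edge $e$. Both of its ends are relays. Put $\nu=d_e/(2\kappa_e\|d_e\|^2)$. For numbers $\zeta_0=0,\zeta_1,\dots,\zeta_{N-1}$ to be determined, add $(\zeta_i-\zeta_{i-1})\nu$ to $\xi_{e,i}$. Also move one anchor of the tail by $-\kappa_e\zeta_{N-1}\nu$.

In a regular state with $u_b=x$, this has exactly three effects on (2):

- the sum of the $\theta_{e,i}$ changes by $\zeta_x$;
- the force at the head changes by $\kappa_e\zeta_x\nu$;
- the force at the tail changes by $-\kappa_e\zeta_x\nu$.

The forces and sizes of these two clusters depend only on $x$. Thus $\Psi(u)$ changes by $Q_{b,x}(\zeta_x)$, where $Q_{b,x}$ is an explicit quadratic with $Q_{b,x}(0)=0$. On $[-1,1]$, its derivative is $1+O(N/W)$, which lies between $1/2$ and $2$.

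For each $x\ge1$, bisection finds a dyadic rational $\zeta_x=O(N^3/W^2)$ with

$$|U_b(x)+Q_{b,x}(\zeta_x)|\le\frac\eta{4m}.$$

The same inequality holds trivially for $x=0$. There are at most $m$ digits, so after this step

$$|\Psi(u)-\Psi_1+\eta V(u)|\le\eta/4\qquad\text{for every }u. \tag{6}$$

*Conclusion.* All displacements are still $O(N/W)$, so (3) remains valid. Step 3 changed each $\theta_{e,i}$ by $O(N^3/W^2)$. Hence (4) holds for the final data with error $O(N^4/W^2)=O(1/(KW))$. For large $K$, every regular state is therefore cheaper than every other state.

It follows that $\mathrm{OPT}=\phi_0+\min_u\Psi(u)$, where $\phi_0$ is evaluated on the final data. By (6), the theorem holds with $\tau_0=\phi_0+\Psi_1$.

The construction uses polynomially many explicit rational expressions, and bisections of $O(\log(1/\eta))$ steps each. This gives the stated running time. □

*Proof of Theorem 2.1.* We may assume $a>0$. Choose $\gamma>\gamma_0$ with $a\gamma<1$. Given a constraint system, apply Theorem 3.3 and then Theorem 4.1, and set $\tau=\tau_0+\eta/2$.

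If the system is satisfiable, then $\mathrm{OPT}\le\tau-\eta/4$. Otherwise $\mathrm{OPT}\ge\tau+\eta/4$. The instance has $k=O(\ell^\gamma)$. Its length, and the time needed to build it, are at most a function of $\ell$ times $D^{O(1)}$.

An algorithm running in time $f(k)L^{O(k^a)}$ would thus decide constraint systems in time $f'(\ell)D^{O(\ell^{a\gamma})}$, for some function $f'$. Since $\ell^{a\gamma}=o(\ell/\log\ell)$, this contradicts Marx's theorem. □

Repeated points are not essential. The cost of each partition is a quadratic function of the data, so the copies can be moved apart, using polynomially many bits, while changing every cost by less than $\eta/8$.

## 5 Open Problems

Assuming ETH, the exponent of exact planar $k$-means grows faster than the size of a Voronoi separator. Several questions remain.

First, what is the true exponent? Theorem 2.1 is not claimed to be tight. Registers as in Theorem 3.1 with $O(w^\gamma)$ digits, for any smaller $\gamma>1$, would extend the theorem to all $a<1/\gamma$ with no other change. Does the least possible cost of a twist also govern the best algorithm?

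Second, the number of points in Theorem 4.1 may be very large as a function of $k$, because Lemma 4.2 gives no control on the layout. Is there a lower bound of $2^{k^a}$, with $a>1/2$, on instances where $n$ is polynomial in $k$?

Third, the hard instances have many nearly optimal clusterings. Can the margin of Telgarsky and Vattani be used to show that a slight random perturbation isolates the optimum, and so restores the exponent $\sqrt k$?

Finally, the proof uses the exact quadratic identity (1). Geometric medians also move when points are exchanged, but they obey no such identity. Does planar $k$-median with unrestricted centers lose the square root as well?
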